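# A sharp threshold for coexisting slow oscillations in the 3-dimensional Goodwin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong 2-cooperativity guarantees convergence to a periodic orbit in a Goodwin oscillator with an unstable equilibrium, but does not say how many such orbits there are. We determine how much regularity of the repression function $f$ forces uniqueness among orbits of long period. Let $\alpha\le\beta$ be the two smallest degradation rates, and suppose that $|f'|^{-s}$ is convex. The critical exponent is
$$s_*=\frac{\alpha^2+2\beta^2}{3(\alpha^2+\alpha\beta+\beta^2)}.$$
For $s<s_*$, at most one periodic orbit has period above a constant depending only on $s$ and the rates, and it is exponentially stable. For $s>s_*$, we construct analytic sigmoidal functions with an unstable equilibrium and arbitrarily many stable periodic orbits of arbitrarily long periods. Two case studies treat functions with negative Schwarzian derivative, and Hill functions with large exponent and large synthesis rate.

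## 1 Introduction

A strongly 2-cooperative system has essentially planar limit sets: a compact omega limit set without equilibria is a periodic orbit (Weiss and Margaliot, 2021; for cyclic systems, Mallet-Paret and Smith, 1990). Katz, Giordano and Margaliot (2024) used this to give an explicit set of initial conditions from which a 3D system converges to a periodic orbit. They later treated higher dimensions (Katz et al., 2025).

Their first application is the oscillator of Goodwin (1965). Tyson (1975) proved that this model has a periodic orbit when its equilibrium is unstable, and left open whether that orbit is a global attractor. Convergence to *some* periodic orbit does not settle this, since the limit may depend on the initial condition. Zhu and Smith (1994) obtained a stable orbit for a class of 3D competitive systems, and Hastings (1977) proved uniqueness for switch-like feedback.

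The convergence theorem uses only the monotonicity of the repression function. It is natural to ask whether a shape condition upgrades it to uniqueness. The usual candidate is a negative Schwarzian derivative, which Hill functions have and which gives global stability criteria for feedback loops (Allwright, 1977; Enciso, 2007). Scalar delay equations with staircase-like negative feedback can have infinitely many stable periodic orbits (Vas, 2011), but a shape condition excludes staircases.

Here, we consider a one-parameter scale of shape conditions that contains the Schwarzian condition. We find the point on this scale at which the possible number of long-period orbits jumps from one to arbitrarily many. The examples beyond this point satisfy every hypothesis of Katz et al. (2024, Theorem 1).

The analysis combines: (1) the second compound stability criterion of Muldowney (1990); (2) a Riccati identity that does not involve the repression function; and (3) a version of the classical planar device of producing cycles by repeatedly changing the stability of a separatrix loop.

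## 2 Notation and Preliminary Results

Fix $0<\alpha\le\beta\le\gamma$ and consider, on $\mathbb R^3_{\ge0}$,
$$\dot x_1=f(x_3)-\gamma x_1,\qquad \dot x_2=x_1-\beta x_2,\qquad \dot x_3=x_2-\alpha x_3. \tag{1}$$
With $D=d/dt$, the output $x:=x_3$ satisfies
$$p(D)x=f(x),\qquad p(z):=(z+\alpha)(z+\beta)(z+\gamma)=z^3+az^2+bz+c, \tag{2}$$
so ordering the rates loses no generality.

Let $G$ be the impulse response of $1/p$. It vanishes for $t\le0$, is positive for $t>0$, and has $G''(0^+)=1$. A nonzero solution of $p(D)y=0$ has at most two zeros, so $G$ has a single critical point $t_G>0$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if also $B\lesssim A$. Periods are minimal, and stability means orbital stability.

**Shape of the repression function.**

**Definition 1.** For $s>0$, let $\mathcal F_s$ be the set of positive $f\in C^2([0,\infty))$ such that $k:=-f'$ is positive and $h:=k^{-s}$ is convex on $(0,\infty)$.

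These classes increase with $s$. For $C^3$ functions, $s=1/2$ means a nonpositive Schwarzian derivative. System (1) has a unique equilibrium $\mathbf e$, whose output $\bar x$ solves $f(\bar x)=c\bar x$. The Jacobian there has negative determinant, and it is unstable iff $k(\bar x)>ab-c$.

**Consequences of 2-cooperativity.** System (1) is strongly 2-cooperative and has an invariant box. It has a compact connected global attractor $\mathcal A$, the union of its bounded entire orbits. Let $K:=\{z\mid z_1,z_3\ge0\ge z_2\}$. We use two published results.

- An omega limit set of (1) that does not contain $\mathbf e$ is a periodic orbit (Mallet-Paret and Smith, 1990).
- If $k(\bar x)>ab-c$, every solution starting in the box outside $\mathbf e\pm K$ converges to a periodic orbit (Katz et al., 2024).

The next facts are standard.

**Lemma 1.** The projection $\pi$ onto $(x_2,x_3)$ is injective on $\mathcal A$. On a periodic orbit, $\dot x$ has exactly two zeros per period. The projections of the periodic orbits are nested Jordan curves around $\pi\mathbf e$.

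*Proof.* Let $z\neq0$ be the difference of two solutions, or the derivative of one. In backward time, $(z_1,-z_2,z_3)$ solves an irreducible cooperative linear system with diagonal $(\gamma,\beta,\alpha)$. Hence, if $z\in\pm K$, then in backward time $z$ enters the interior of $\pm K$ and grows exponentially. On $\mathcal A$ this is impossible, which gives injectivity.

Outside $\pm K$, $z_3=0$ implies $z_1z_2>0$, and $z_2=0$ implies $z_1z_3<0$. So $(\dot x_2,\dot x_3)$ always crosses the axes in the same rotational direction. The tangent of a Jordan curve turns once, which gives the two zeros. At a maximum of $x$ we have $\dot x_1,\dot x_2<0$, hence $x>\bar x$. Likewise, minima lie below $\bar x$. ∎

**Floquet multipliers.** Along a $T$-periodic orbit, write $k(t)=k(x(t))$. The second compound system is
$$\dot w_1=w_2-(\alpha+\beta)w_1,\quad \dot w_2=w_3-(\alpha+\gamma)w_2,\quad \dot w_3=kw_1-(\beta+\gamma)w_3. \tag{3}$$
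By Perron–Frobenius, it has a positive solution with $w(t+T)=\mu w(t)$, where $\mu$ is its dominant multiplier. Its multipliers are the pairwise products of those of the orbit. Thus $\mu<1$ implies exponential stability (Muldowney, 1990).

**Lemma 2.** Put $W:=w_1$, $r:=\dot W/W$ and $\rho:=\ddot x/\dot x$. Then $r>-(\alpha+\beta)$, and wherever $\dot x\ne0$,
$$\dot r+\dot\rho+r^2-r\rho+\rho^2+ar+b=0. \tag{4}$$
If $J$ is an interval of length $d\le1$ and $\dot x\neq0$ within distance $d/4$ of $J$, then
$$\int_J(|r|+|\rho|)\lesssim1,\qquad \int_Jk\lesssim d^{-2}, \tag{5}$$
with constants depending only on the rates.

*Proof.* The bound on $r$ is immediate from (3). With $v=\dot x$, we have $p(D)v=-kv$ and
$$\dddot W+2a\ddot W+(a^2+b)\dot W+(ab-c)W=kW.$$
It follows that $B:=v\ddot W+(av-\dot v)\dot W+(\ddot v+bv)W$ satisfies $\dot B=-aB$. But $B(t+T)=\mu B(t)$ and $\mu>e^{-aT}$, so $B=0$. Dividing by $vW$ gives (4).

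Multiply (4) by the square of a cutoff function and integrate by parts. Since $r^2-r\rho+\rho^2\ge(r^2+\rho^2)/2$, we get $\int(r^2+\rho^2)\lesssim1/d$ on the $d/8$-neighbourhood of $J$. This gives the first bound, and shows that $W$ varies by a bounded factor there. Testing the equation for $W$ against a cutoff gives the second bound. ∎

## 3 The Number of Long Periodic Orbits

Our main result is the following.

**Theorem 1.** Fix $0<\alpha\le\beta\le\gamma$, and let
$$s_*:=\frac{\alpha^2+2\beta^2}{3(\alpha^2+\alpha\beta+\beta^2)}\in[1/3,\,2/3).$$

(a) If $0<s<s_*$, there is $T_0$ such that, for every $f\in\mathcal F_s$, system (1) has at most one periodic orbit of period greater than $T_0$. Such an orbit is exponentially stable.

(b) If $0<s<1/3$, then $T_0$ can be chosen so that such an orbit, when it exists, is the only periodic orbit.

(c) If $s>s_*$, then for every $N\ge1$ and $T_0>0$ there is a real-analytic $f\in\mathcal F_s$ with $h''>0$ and exactly one inflection point, for which $k(\bar x)>ab-c$ and (1) has $N$ asymptotically stable periodic orbits. Their periods satisfy $T_j>2T_{j-1}$ for $j=1,\dots,N$.

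Informally, a long orbit consists of a brief burst of synthesis followed by almost free decay. The decay contracts perturbations, whereas the braking of $x$ just before the next burst amplifies them. The two effects balance when $|\dot x|$ behaves like $|t|^{\lambda_*}$ before a burst at $t=0$, where
$$\lambda_*:=3s_*-1=\frac{\beta(\beta-\alpha)}{\alpha^2+\alpha\beta+\beta^2}.$$

The proof requires four lemmas. Lemmas 3 and 4 give the upper bound, and Lemmas 5 and 6 give the construction.

### 3.1 Long orbits below the threshold

Consider a sequence $f_n\in\mathcal F_s$, with $s<2/3$, and nonconstant periodic solutions $x_n$ of (2) with periods $T_n$. An affine change of $x$ preserves the form of (2), the function $k(t)$ and the convexity of $h$. We use it to make the range of $x_n$ equal to $[0,1]$, so $f_n$ need no longer be positive. We pass to subsequences freely, and constants do not depend on $n$.

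**Lemma 3.**

(i) Suppose that $T_n\to\infty$. After replacing $x_n$ by $1-x_n$ if necessary, and placing a minimum at $t=0$, we have $x_n\to IG$ in $C^1_{\rm loc}$, where $I=1/G(t_G)$. Moreover, $\bar x_n\to0$, $f_n(0)\to\infty$, and $f_n,k_n\to0$ locally uniformly on $(0,1]$.

(ii) If $T_n$ is bounded and $k_n(\bar x_n)\to\infty$, then $\sup f_n-\inf f_n\lesssim\bar x_n-\min x_n$. Here the supremum and infimum are over the whole domain of $f_n$.

*Proof.* Multiplying (2) by $\dot x$ gives $\oint\ddot x^2=b\oint\dot x^2$. Also $\oint\dot x^2\le2\|\dot x\|_\infty$ by Lemma 1, and $\|\dot x\|_\infty^2\le2\oint|\dot x\ddot x|$. Hence the $x_n$ and all their translates are bounded in $C^{1,1/2}$. Let $\bar x_n\to\bar x$. We make two observations.

First, $f_n(y)$ is bounded above for each fixed $y\in(0,1]$. Indeed, $x_n\le y$ on a time interval of fixed length, on which we can test (2) against a bump function. Likewise, $f_n(y)$ is bounded below for $y\in[0,1)$.

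Second, suppose that $k_n(y_n)\to\infty$ for some $y_n\to\bar x$. Then $k_n\to0$ locally uniformly on $[0,1]\setminus\{\bar x\}$. Otherwise, convexity gives $h_n(y)\le C|y-\bar x|+o(1)$ on one side of $\bar x$. The integral of $k_n=h_n^{-1/s}$ from $\bar x_n$ to a fixed interior point on that side then diverges. As $f_n(\bar x_n)=c\bar x_n$, this contradicts the first observation.

(i) Let $x$ be a limit of translates of $x_n$. It is piecewise monotone with at most three pieces. In the sense of distributions, $p(D)(x-\bar x)\le0$ where $x>\bar x$, and $p(D)(x-\bar x)\ge0$ where $x<\bar x$. Therefore $x(\pm\infty)=\bar x$. By centring at a maximum or at a minimum, we may take $x$ nonconstant.

If $x>\bar x$ near $-\infty$, then $x-\bar x=G*p(D)(x-\bar x)\le0$ there, which is absurd. The case $x<\bar x$ is the same. So $x=\bar x$ on a maximal half-line, say $t\le0$. After reflection, $x>\bar x$ just to the right of $0$.

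If $f_n(x_n)$ were bounded above near $t=0$, then $p(D)(x-\bar x)$ would be a nonpositive measure near $0$, forcing $x\le\bar x$. Hence $f_n(0)\to\infty$, and $\bar x=0$ by the first observation. The mean value theorem on $[0,\bar x_n]$ and the second observation show that $k_n\to0$ on $(0,1]$. Thus $f_n$ tends to a constant there.

It follows that $p(D)\dot x=0$ where $x>0$. A bounded interval of positivity would give $\dot x$ three zeros, so $x>0$ for all $t>0$. Since $x(\infty)=0$, the constant is zero and $x=IG$. Finally, $f_n(x_n)\to I\delta_0$, so $f_n(x_n)$ has a local maximum at a time tending to $0$. This is a minimum of $x_n$.

(ii) The second observation applies. If $\bar x\in\{0,1\}$, the periodic limit again yields a nonzero solution of $p(D)\dot x=0$ with three zeros. So $0<\bar x<1$, and $f_n(0)-f_n(1)$ is bounded. Since $h_n(\bar x_n)\to0$ and $h_n(0),h_n(1)\to\infty$, convexity gives $h_n(y)\gtrsim|y-\bar x|$ outside $[0,1]$. Hence $\sup f_n-\inf f_n\lesssim1\lesssim\bar x_n$. ∎

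**Lemma 4.** In case (i) of Lemma 3, suppose that $s<s_*$ and $s\ne1/3$. Then $\mu_n\to0$ and $\inf f_n\to0$. If $s<1/3$, then also $k_n(\bar x_n)\to\infty$.

*Proof.* We omit the index $n$. Put
$$g:=f-f(1),\qquad F(t):=g(x(t))\ge0,\qquad \nu:=1/s-1>1/2.$$

*Step 1: the burst.* The function $g^{-1/\nu}$ is convex on $[0,1)$, a case of a theorem of Borell (1975). Indeed, convexity amounts to $-k'g\le k^2/(1-s)$. This is trivial if $h'\le0$, and otherwise follows from $g\le\int_0^\infty(h+h'y)^{-1/s}dy$.

Define $X$ by $g(X)=g(0)/2$. Convexity gives
$$g(y)\lesssim g(0)(1+y/X)^{-\nu}\ \text{ on }[0,1],\qquad k\lesssim g(0)/X\ \text{ on }[0,X/2]. \tag{6}$$

The function $e^{\gamma t}(D+\alpha)(D+\beta)(x-f(1)/c)$ has derivative $e^{\gamma t}F\ge0$. By Lemma 3, it converges to $0$ for $t<0$ and to $I$ for $t>0$. Hence there are $\varepsilon=\varepsilon_n\to0$ and a fixed $\delta\in(0,1)$ such that $F(\pm\varepsilon)\to0$, $\int_{-\varepsilon}^{\varepsilon}F\to I$, and
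$$\ddot x(t)=\int_{-\varepsilon}^tF+o(1)\ \text{ for }|t|\le\varepsilon,\qquad \ddot x\asymp1\ \text{ on }[\varepsilon,\delta].$$

Let $\tau:=\frac12\sqrt{X/I}$. Since $x\le It^2$ for $|t|\le\varepsilon$, we have $2\tau<\varepsilon$ and $F\ge g(0)/2$ on $[-2\tau,2\tau]$. Thus $g(0)\tau\lesssim1$.

Conversely, on the final part of $[-\varepsilon,\varepsilon]$ carrying half of $\int F$, we have $\ddot x\ge I/3$. There $x\ge I(t-t')^2/6$ for some $t'$. Integrating (6), and using $\nu>1/2$, gives $1\lesssim g(0)\tau$. Consequently
$$g(0)\asymp1/\tau,\qquad \ddot x\asymp1,\quad |\dot x|\asymp|t|,\quad x\asymp t^2\quad\text{on }[-\tau,\delta]. \tag{7}$$

By (6) and (7),
$$\int_{-\tau}^\delta(\tau+|t|)^2k\,dt\lesssim1+\int_{X/2}^1\sqrt y\,k(y)\,dy\lesssim1 .$$
By (3) and (5), $\tau w_2(-\tau)+\tau^2w_3(-\tau)\lesssim W(-\tau/2)\lesssim W(-\tau)$. Set $E(t):=\tau^{-2}W(-\tau)+\int_{-\tau}^tkW$. Then $w_j(t)\lesssim(\tau+|t|)^{3-j}E(t)$ on $[-\tau,\delta]$, and Gronwall's inequality yields
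$$|w(\delta)|\lesssim\tau^{-2}W(-\t\!au). $$
Written with $W(-\tau)$, this is
$$|w(\delta)|\lesssim W(-\tau)/\tau^2. \tag{8}$$

*Step 2: the decay.* Let $t_0:=-T+t_G+2$ and $u:=-\dot x$. On $[t_0,0)$ we have $u>0$ and $p(D)u=-ku=-\dot F$. Let $u_0$ solve $p(D)u_0=0$ with the same initial data at $t_0$. Then
$$u_0(t)-u(t)=\int_{t_0}^tG(t-\sigma)\,k(\sigma)u(\sigma)\,d\sigma\ge0. \tag{9}$$

By Lemma 3, $u_0(t)\asymp|G'(t+T)|$ uniformly for $t\ge t_0$. Hence
$$S:=u_0(0)\asymp T^{i}e^{-\alpha T},\qquad u_0(t)\gtrsim Se^{\alpha|t|/2}\quad(t_0\le t\le 0),$$
where $i+1$ is the number of rates equal to $\alpha$. By (5), $x(t)\gtrsim\min(1,|t|)\,u(t)$.

Again by (5), $k(t')\lesssim1$ for some $t'\in[-2,-1]$, and $x(t')\lesssim S$ by (9). Since $F(0)-F(-1)\to\infty$, the minimum of $h$ on $[0,x(-1)]$ tends to $0$. Convexity of $h$ therefore gives
$$k(y)\lesssim(S/y)^{1/s}\quad\text{for all }y\ge x(t')\text{ in the domain of }f. \tag{10}$$
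In particular, $\inf f\to0$.

Let $t_1<0$ be the first time at which $u=u_0/2$. On $[t_0,\min(t_1,-2)]$, (10) gives $ku\lesssim S$. So if $t_1\le-2$, then $u_0(t_1)\lesssim S$ by (9). Thus $t_1$ is bounded, and (5) shows that $u\asymp u_0$ on $[t_0,-1]$.

Now (10) gives $k(t)\lesssim e^{-\alpha|t|/2}$ on $[-T+\delta,-2]$. Together with (5), this yields $\int_{-T+\delta}^{-1}t^2k\,dt\lesssim1$.

For $k=0$, the transition matrix of (3) is $O((1+t)^je^{-(\alpha+\beta)t})$. Here $j=0$ if $\beta<\gamma$, and $j\le2$ always. Variation of constants, Gronwall's inequality and (8) give
$$\mu=\frac{|w(\delta)|}{|w(-T+\delta)|}\lesssim T^je^{-(\alpha+\beta)T}\,\tau^{-2}\,\frac{W(-\tau)}{W(-1)}. \tag{11}$$

*Step 3: the shape condition limits the braking.* For $\sigma\in[t_0,t_1]$ we have $x(\sigma)\ge c_1S\min(1,|\sigma|)$, with $c_1>0$. Integrate (9) by parts at $t=t_1$. Since $G'(\theta)\le\theta$, and $G'\le0$ beyond $t_G$,
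$$S\lesssim\int_{t_1-t_G}^{t_1}|\sigma|F(\sigma)\,d\sigma\lesssim\int_0^1\theta\,g(c_1S\theta)\,d\theta\lesssim\frac1\tau\int_0^1\theta\Big(1+\frac{S\theta}{\tau^2}\Big)^{-\nu}d\theta.$$
The last expression is $O(\tau^{2\nu-1}S^{-\nu})$ if $\nu<2$, and $O(\tau^3S^{-2})$ if $\nu>2$. Hence
$$S\lesssim\tau^{1-\lambda_s},\qquad \lambda_s:=\max(3s-1,0). \tag{12}$$

*Step 4: the braking limits the amplification.* Let $L:=\log(1/\tau)\to\infty$. Define $\lambda$ and $\omega$ by
$$u(-\tau)/u(-1)=\tau^{\lambda},\qquad W(-\tau)/W(-1)=\tau^{-\omega}.$$
Then $S\asymp\tau^{1-\lambda}$, and (12) gives $\lambda\le\lambda_s+C/L$.

Multiply (4) by the weight that equals $|t|$ on $[-1,-\tau]$ and falls linearly to zero at $-2$ and at $-\tau/2$. Integrate by parts, using (5) on the two end intervals and $r>-a$. This gives
$$\int_{-1}^{-\tau}\big(|t|(r^2-r\rho+\rho^2)+r+\rho\big)\,dt\le C.$$
With respect to the probability measure $dt/(L|t|)$, the means of $|t|r$ and $|t|\rho$ are $\omega$ and $-\lambda$. By Jensen's inequality,
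$$\omega^2+\omega\lambda+\lambda^2+\omega-\lambda\le C/L. \tag{13}$$
In particular, $\lambda$ and $\omega$ are bounded, and $T\lesssim L$.

Suppose that $\alpha=\beta$. Then $\lambda_s=0$, so $S\lesssim\tau$, and (13) gives $\omega\le C/L$. Also $T^je^{-2\alpha T}\asymp S^2/T^2$, because $(i,j)$ is $(1,0)$ or $(2,2)$. Thus (11) gives $\mu\lesssim T^{-2}$.

Suppose that $\alpha<\beta$, and put $R:=1+\beta/\alpha$. Then (11) gives
$$\mu\lesssim L^2\tau^{R(1-\lambda)-2-\omega}.$$
Pass to the limits of $\lambda$ and $\omega$, so that $\lambda\le\lambda_s<\lambda_*$. If the exponent were not positive, then $\omega+2=R'(1-\lambda)$ for some $R'\ge R$. Substituting in (13) and dividing by $1-\lambda$ would give
$$\lambda\ge\frac{R'^2-3R'+2}{R'^2-R'+1}\ge\frac{R^2-3R+2}{R^2-R+1}=\lambda_*,$$
since this fraction increases on $[2,\infty)$. This contradiction proves that $\mu\to0$.

Finally, let $s<1/3$, so that $\nu>2$. Since $r>-a$, we have $\omega\ge-C/L$. Then (13) gives $\lambda\ge-C/L$, that is, $S\gtrsim\tau$.

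The function $y=x-f(1)/c=G*F$ satisfies $\dot y\ge-\alpha y$. Therefore
$$g(\bar x)\ge cy(0)\gtrsim y(-1)\ge x(-1)\gtrsim\tau.$$
By (6) and (7), $\bar x\lesssim\tau^{2-2/\nu}=o(\tau)$. As $g(\bar x)/g(0)\to0$, convexity of $g^{-1/\nu}$ gives $k(\bar x)\gtrsim g(\bar x)/\bar x\to\infty$. ∎

*Proof of Theorem 1(a) and (b).* In (a) we may increase $s$ slightly so that $s\ne1/3$. By Lemma 4, all orbits of sufficiently long period are exponentially stable, uniformly over $\mathcal F_s$.

Let $\Gamma_n$ be orbits with $T_n\to\infty$, normalized as above. By Lemma 4, $f_n\ge-c\epsilon_n$ with $0<\epsilon_n\to0$. On any periodic orbit, $y=x+\epsilon_n$ then satisfies $\dot y\ge-\alpha y$. If that orbit surrounds $\Gamma_n$, its output falls from at least $1$ to at most $0$. So its period is at least $\alpha^{-1}\log(1/\epsilon_n)$, and for large $n$ it is exponentially stable.

Let $\mathcal A^+$ be the part of $\mathcal A$ that projects onto or outside $\pi\Gamma_n$. It is compact and invariant, and it does not contain $\mathbf e$. It is connected because $\mathcal A$ and $\Gamma_n$ are. The disjoint open basins of its periodic orbits cover it, so it contains only one such orbit. Thus no periodic orbit surrounds a sufficiently long one, and Lemma 1 gives (a).

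If (b) failed, there would be orbits $\Gamma_n$ as above together with orbits $\Gamma_n'$ of bounded period inside them. By Lemma 4, $k_n(\bar x_n)\to\infty$. The estimate in Lemma 3(ii) is invariant under increasing affine changes of $x$. Applied to $\Gamma_n'$, in the normalization of $\Gamma_n$, it gives $f_n(0)-f_n(1)\lesssim\bar x_n\to0$. This contradicts $f_n(0)\to\infty$. ∎

### 3.2 Many long orbits above the threshold

We return to the original variables. Since the classes increase with $s$, we may assume that $s_*<s<2/3$. Fix $\lambda_1\in(\lambda_*,3s-1)$. We first prescribe a solution that descends from infinity to a singularity of $f$, and read $f$ off from it.

For $t<0$, let
$$Y(t):=\frac{e^{-\alpha t}-1}{\alpha},\qquad \ell(t):=\sum_{n\ge3}\frac{\alpha^3(n-1)(n-2)}{p((n-1)\alpha)}\,e^{n\alpha t}.$$
Then $p(D-\alpha)\ell=2Y^{-3}$. The coefficients of the series are $1/n+O(n^{-2})$. Hence, as $t\to0$, we have $\ell=-\log|t|+O(1)$ and $\ell^{(j)}\sim(j-1)!\,|t|^{-j}$.

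A *profile* is a function $\lambda:[0,\infty)\to(0,\lambda_1]$ obtained as follows. Take a continuous piecewise linear function that has slopes in $\{0,\pm\eta\}$, is at most $\log\lambda_1$, and equals $\log\lambda_0$ on $(-\infty,\ell_0]$. Convolve it with a fixed mollifier supported in $[0,1]$, and exponentiate. The constants $\eta,\ell_0,\lambda_0$ are chosen in Lemma 5.

Any initial segment of a profile can be continued so that eventually $\lambda(\ell)=Ce^{-\eta\ell}$, or so that eventually $\lambda\equiv\lambda_1$.

Given a profile, define for $t<0$
$$\Psi(t):=\int_0^{\ell(t)}\lambda,\qquad u:=\alpha e^{-\alpha t-\Psi},\qquad x^*(t):=e^{-\alpha t}+\int_{-\infty}^t\big(\alpha e^{-\alpha\sigma}-u(\sigma)\big)d\sigma.$$
Then $\dot x^*=-u$, and $x^*$ decreases from $\infty$ to a value $x_0>1$. On $(x_0,\infty)$, set
$$k(x^*(t)):=-\frac{p(D)u}{u},\qquad f(y):=\int_y^\infty k. \tag{14}$$
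The values of $f$ on $[x^*(t),\infty)$ depend only on the profile on $[0,\ell(t)]$.

**Lemma 5.** If $\eta$ is small, $\ell_0$ is large, and then $\lambda_0$ is small, the following hold for every profile: $k>0$, $h''>0$, $k(y)\asymp y^{-3}$ at infinity, $f(x_0^+)=\infty$, $x^*$ solves (2), and $k(\bar x)>ab-c$.

*Proof.* Expanding (14) gives
$$k=p(D-\alpha)\Psi-3\dot\Psi\ddot\Psi+\dot\Psi^3-(\beta+\gamma-2\alpha)\dot\Psi^2 .$$
Regarding $h$ as a function of $t$, the condition $h''>0$ becomes $H:=(\ddot h-\dot h\,\dot u/u)/h>0$.

Where $\ell\ge\ell_0$, we have $\Psi^{(j)}=(j-1)!\,\lambda|t|^{-j}(1+o(1))$ for $1\le j\le5$. Here $o(1)$ refers to $\eta\to0$ and $\ell_0\to\infty$, and is uniform in the profile and in $\lambda_0$. So $k$ and its first two time derivatives equal $\lambda(1-\lambda)(2-\lambda)(1+o(1))$ times those of $|t|^{-3}$. Therefore
$$t^2H=3s(3s-1-\lambda)+o(1)>0.$$

Where $\ell\le\ell_0$, we have $\Psi=\lambda_0\ell$ and $k=2\lambda_0Y^{-3}(1+O(\lambda_0))$, with the error uniform in $C^2$. Since $|\dot Y/Y|\ge\alpha$,
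$$H=3s(3s-1)(\dot Y/Y)^2+O(\lambda_0)>0.$$

These expansions also give $k>0$ and the behaviour at both ends. By (14), $p(D)x^*-f(x^*)$ is constant, and it tends to $0$ as $t\to-\infty$.

Finally, for fixed $d>0$ we have $f(1+d)\to0$ as $\lambda_0\to0$. So $1<\bar x<1+d$. The function $k$ decreases, because $h$ is convex and vanishes at $x_0$. Hence $k(\bar x)\ge c/(2d)$, which exceeds $ab-c$ for small $d$. ∎

For $\bar x<M'<M''$, consider the following set of states at which $x$ is maximal:
$$\Sigma[M',M'']:=\{(x_1,\alpha M,M)\mid M'\le M\le M'',\ f(M)/\gamma\le x_1\le\alpha\beta M\}.$$
For a solution starting there, the proof of Lemma 1 shows that all later zeros of $\dot x$ are simple. Its minima lie below $\bar x$, and its maxima satisfy $\dot x_1,\dot x_2<0$. Let $P$ map the initial state to the state at the next maximum. This map is continuous where it is defined.

**Lemma 6.** Every initial segment of a profile can be continued so that, for some arbitrarily large $M'$ and some $M''>M'$, the map $P$ is defined on $\Sigma[M',M'']$ and sends it into its interior. The corresponding arcs of solutions stay at a positive distance from $x=x_0$.

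*Proof.* Put $x_2^*:=(D+\alpha)x^*$, $x_1^*:=(D+\beta)x_2^*$ and $q_i:=\dot x_i^*/u$. Then
$$q_2=\dot\Psi>0,\qquad q_1=\ddot\Psi-\dot\Psi^2+(\beta-\alpha)\dot\Psi .$$
Also $q_1>0$, because $(D+\gamma)\dot x_1^*=ku>0$ and $\dot x_1^*(-\infty)=0$. In particular, $x_1^*,x_2^*>0$.

Take a solution starting in $\Sigma$ at height $M$, and denote its time by $\sigma$. While it descends, define $t=t(\sigma)$ by $x(\sigma)=x^*(t)$, and put
$$d_i:=x_i(\sigma)-x_i^*(t),\qquad \xi:=d_2/u,\qquad \zeta:=d_1/u.$$
Then $dt/d\sigma=1-\xi$, so $\xi<1$ during the descent. The deviations satisfy the exact equations
$$\frac{d}{d\sigma}d_2=d_1+(q_2-\beta)d_2,\qquad \frac{d}{d\sigma}d_1=q_1d_2-\gamma d_1, \tag{15}$$
and $\frac{d}{d\sigma}\log u=-(\alpha+q_2)(1-\xi)$. Initially, $d_2=u\asymp M$ and $d_1\ge\dot x_1^*/\gamma>0$. So both remain positive.

*Step 1: weak braking forces a large return.* Continue the profile provisionally with the tail $Ce^{-\eta\ell}$. Then
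$$\int_{-\infty}^0(q_2+|t|q_1)\,dt<\infty,\qquad x_1^*(t)\to\infty\ \text{ as }t\to0 .$$
As long as $\xi\le1/2$, (15) gives
$$\frac d{dt}\big(\xi+2|t|\zeta\big)\le4\big(q_2+|t|q_1\big)\big(\xi+2|t|\zeta\big). \tag{16}$$

Fix $t_1\ll0$. Until the solution reaches the level $x^*(t_1)$, it differs by $O(f(x^*(t_1)))$ from the solution with $f=0$. The time needed tends to infinity with $M$, and it is at most $(1+o(1))\alpha^{-1}\log M$. For $f=0$, the ratios $x_1/x_3$ and $x_2/x_3$ tend to $0$ uniformly over our initial states, because $\alpha$ is the smallest rate. Hence, at $t=t_1$,
$$\limsup_{M\to\infty}\big(\xi+2|t|\zeta\big)\lesssim|t_1|e^{3\alpha t_1}.$$
By (16), we can choose $t_1$ and then $M'$ so that $\xi+2|t|\zeta<1/2$ on $[t_1,0)$ for all $M\ge M'$.

Choose $t_2\in(t_1,0)$, beyond the given initial segment, so that $B:=x_1^*(t_2)$ satisfies
$$B\min\{G(1),\,e^{-\gamma}/(\alpha\beta)\}>M'.$$
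At the level $x^*(t_2)$ we have $x_1\ge B$. During the next unit of time $x_1\ge Be^{-\gamma}$, and at its end $x\ge BG(1)>M'$. Since $x_1\le\alpha\beta x$ at a maximum, the next maximum exceeds $M'$. The visit to $\{x\le x^*(t_2)\}$ lasts less than one unit of time.

These conclusions hold for every continuation of the profile beyond $\ell(t_2)$, provided the solution does not reach $x_0$.

*Step 2: strong braking forces an early turn.* Keep the profile on $[0,\ell(t_2)]$, and continue it with the tail $\lambda\equiv\lambda_1$. Write $\lambda=\lambda_1$ and $\Delta:=\beta/\alpha-1$, and fix a small $\epsilon>0$. Constants may depend on these choices, but not on $M\ge M'$.

By Step 1, the whole descent lasts at most $(1+o(1))\alpha^{-1}\log M+C$. Since $d_2(\sigma)\ge d_2(0)e^{-\beta\sigma}$, we have $d_2\gtrsim M^{-\Delta-\epsilon}$ throughout.

For $t\ge t_2$, multiply $(\xi,\zeta)$ by the bounded factor $e^{\gamma(\sigma-\sigma(t_2))}$ to obtain $(\hat\xi,\hat\zeta)$. As $0<dt/d\sigma<1$, (15) gives
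$$d\hat\xi/dt\ge2q_2\hat\xi+\hat\zeta,\qquad d\hat\zeta/dt\ge q_1\hat\xi+q_2\hat\zeta .$$
Now $|t|q_2\to\lambda$ and $t^2q_1\to\lambda(1-\lambda)$. Thus, in the time variable $-\log|t|$, the vector $(\hat\xi,|t|\hat\zeta)$ is a supersolution of a cooperative linear system whose matrix tends to
$$\begin{bmatrix}2\lambda&1\\ \lambda(1-\lambda)&\lambda-1\end{bmatrix}.$$

Its Perron root $\chi$ is the positive root of $z^2-(3\lambda-1)z-3\lambda(1-\lambda)$. At $z=\Delta(1-\lambda)$, this polynomial equals
$$(1-\lambda)(\Delta^2+3\Delta+3)(\lambda_*-\lambda)<0.$$
Hence $\chi>\Delta(1-\lambda)$.

By comparison, $\xi\gtrsim M^{-\Delta-\epsilon}|t|^{-\chi+\epsilon}$. Since $\xi<1$, the solution turns at a level $x^*(t)$ with
$$|t|\ge\theta:=c_2M^{-(\Delta+\epsilon)/(\chi-\epsilon)},$$
for a small constant $c_2>0$. In particular, $x-x_0\gtrsim\theta^{1+\lambda}$, and $P$ is defined.

*Step 3: an early turn forces a small return.* Let $J$ be the time interval of the visit to $\{x\le x^*(t_2)\}$. On $J$,
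$$f(x)\lesssim(x-x_0)^{-\nu_1},\qquad \nu_1:=\frac{2-\lambda}{1+\lambda}>\frac12,$$
and $x_1$ is bounded at the start of $J$. Let $A:=A_0\theta^{\lambda-1}$, where $A_0$ is a large constant.

If $x_1$ reaches $A$ during $J$, then on the rest of $J$,
$$\ddot x+(\alpha+\beta)\dot x=x_1-\alpha\beta x\gtrsim A.$$
So $x$ has second derivative $\gtrsim A$ in the variable $e^{-(\alpha+\beta)(\sigma-\sigma(t_2))}$. Consequently, $x-x_0\gtrsim\theta^{1+\lambda}+A(\sigma-\sigma')^2$ for some $\sigma'$. The integral of $f(x)$ over the rest of $J$ is therefore
$$\lesssim\theta^{(1+\lambda)(1/2-\nu_1)}A^{-1/2}\lesssim A.$$

In either case, $x_1\lesssim A$ on $J$. After $J$, the function $f(x)$ is bounded until the next maximum. That maximum is thus at most
$$CA\lesssim M^{\kappa},\qquad \kappa:=\frac{(1-\lambda)(\Delta+\epsilon)}{\chi-\epsilon}.$$
For small $\epsilon$ we have $\kappa<1$, and any sufficiently large $M''$ has the required property. ∎

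*Proof of Theorem 1(c).* The conclusion of Lemma 6 involves only a bounded segment of the profile, so we can apply the lemma $N$ times. This gives disjoint sets $\Sigma[M_j',M_j'']$, each mapped into its interior. Shrink each slightly to a compact connected set $Q_j$, contained in that interior, with $P(Q_j)\subset\operatorname{int}Q_j$.

Since $\dot x\ge-\alpha x$, return times on $Q_j$ are at least $\alpha^{-1}\log(M_j'/\bar x)$. We choose $M_j'$ so that they exceed twice every return time on $Q_{j-1}$, and exceed $2T_0$ when $j=1$.

Next we remove the singularity. Choose $y_0>x_0$ below all the arcs involved. Replace $h$ on $(-\infty,y_0)$ by a positive, convex, piecewise linear continuation that has a strict minimum at a positive point. Then convolve with a narrow Gaussian.

The result $\tilde h$ is analytic and positive. It satisfies $\tilde h''>0$, has its minimum at a positive point, and grows like $y^{3s}$. So
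$$\tilde f(y):=\int_y^\infty\tilde h^{-1/s}$$
is an analytic member of $\mathcal F_s$ with exactly one inflection point. It is $C^1$-close to $f$ on compact subsets of $[y_0,\infty)$. The instability of the equilibrium, the inclusions $P(Q_j)\subset\operatorname{int}Q_j$ and the inequalities between return times all persist.

It remains to find an asymptotically stable fixed point in each $Q_j$. As in Zhu and Smith (1994), we use analyticity. The set $\Lambda:=\bigcap_nP^n(Q_j)$ is a compact connected attractor contained in $\mathcal A$. By Lemma 1, $x_3$ identifies it with an interval or a point. The same lemma excludes orbits of $P$ of period two, so $P$ is increasing on $\Lambda$.

At a fixed point, $\det DP=e^{-aT}\ne1$, so $DP$ is not the identity. By the implicit function theorem, the fixed points near a non-isolated one form an analytic arc through it, and this arc lies in $\Lambda$. The non-isolated fixed points thus form an open and closed subset of $\Lambda$ that omits its endpoints. This subset is empty, so there are finitely many fixed points.

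An increasing homeomorphism of a compact interval with finitely many fixed points has one that attracts a relative neighbourhood. An attractor within an attractor is an attractor (Conley, 1978). This fixed point therefore gives an asymptotically stable periodic orbit of (1). ∎

## 4 Two Case Studies

### 4.1 Negative Schwarzian derivative

The inequality $s_*<1/2$ is equivalent to $\beta^2-3\alpha\beta-\alpha^2<0$. If $s\le1/2$ and $h''>0$, then $(k^{-1/2})''>0$, so the Schwarzian derivative of $f$ is strictly negative. Theorem 1 therefore has the following consequence.

**Corollary 1.** Consider (1) with a positive $f$ satisfying $f'<0$ and having negative Schwarzian derivative.

- If $\beta/\alpha<(3+\sqrt{13})/2$, then $f$ can be chosen analytic and sigmoidal so that the equilibrium is unstable and arbitrarily many asymptotically stable periodic orbits, of arbitrarily long periods, coexist.
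- If $\beta/\alpha>(3+\sqrt{13})/2$, then at most one periodic orbit has period above a constant depending only on the rates.

**Example 1.** The Goodwin example of Katz et al. (2024) has rates $0.4$, $0.5$ and $0.6$, so $s_*=22/61$. With these rates, replacing the Hill function by a suitable analytic sigmoid with negative Schwarzian derivative produces as many stable rhythms as desired. All hypotheses of their Theorem 1 continue to hold.

### 4.2 Hill repression

Let $f(y)=V/(1+y^m)$ with $m\ge3$, and put $z:=y^m/(1+y^m)$. For $s=1/(m+1)$, direct differentiation gives
$$\frac{y^2h''}{s\,h}=\frac{2m(m-1)}{m+1}(1-z)(1+mz)>0.$$
Thus all these functions belong to $\mathcal F_{1/4}$, and Theorem 1(b) applies with a single $T_0$.

**Corollary 2.** For fixed rates, there are $m_0$ and $V_0$ such that, whenever $m\ge m_0$ and $V\ge V_0$, system (1) has exactly one periodic orbit. It is exponentially stable and attracts every solution that does not converge to $\mathbf e$.

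*Proof.* For $V\ge2c$ we have $\bar x\ge1$ and $k(\bar x)\ge cm/2$. So a periodic orbit exists for large $m$.

Suppose there were orbits of bounded period along a sequence with $m,V\to\infty$. Then Lemma 3(ii) would give $V\lesssim\bar x$, which is impossible because $c\bar x^{m+1}\le V$. Hence all periods exceed $T_0$, and Theorem 1(b) applies.

An omega limit set other than $\{\mathbf e\}$ contains a point of $\mathcal A\setminus\{\mathbf e\}$. This point lies outside $\mathbf e\pm K$, and therefore in the open basin of the periodic orbit. ∎

## 5 Discussion

For the 3D Goodwin loop, convergence to a periodic orbit cannot in general be strengthened to convergence to one of a bounded number of orbits. This remains so for analytic sigmoidal feedback with negative Schwarzian derivative, when $\beta/\alpha<(3+\sqrt{13})/2$. Among orbits of long period, the boundary between uniqueness and unbounded multiplicity is $s=s_*$, which does not depend on the fastest rate.

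Our results leave three matters open. We do not decide the case $s=s_*$. The constant $T_0$ comes from a compactness argument and is not explicit. Finally, Theorem 1(a) says nothing about orbits of short period, so uniqueness for Hill repression at all parameter values is not settled here.
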